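# Estimating Discrete Choice Demand with Almost No Sparsity: Thresholds for a Single Large Market

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse demand shocks can replace instruments in random-coefficients logit demand. The identification theorems of Lu and Shimizu require more than half of the products to be free of idiosyncratic shocks. We determine how many such products consistent estimation requires in one market with $J\to\infty$ products and $J^\nu$ consumers. We assume independent products, bounded characteristics with bounded densities, and nonzero shocks that are bounded and have bounded conditional densities. Tastes are light-tailed but nonparametric, and prices may be endogenous. For $\nu>3$, or with exact shares, the threshold is an explicit constant times $(\log J/\log\log J)^d$, where $d$ is the number of random coefficients. For $1<\nu<3$ it is $J^{(3-\nu)/2+o(1)}$. Above the threshold, the sparsest fit to the shares recovers tastes, shocks, and own-price elasticities. Below it, no estimator of the mean price coefficient is uniformly consistent.

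**Keywords:** Demand Estimation, Sparsity, Price Endogeneity, Minimax Lower Bound

**JEL Codes:** C14, C35, L00

## 1 Introduction

Pricing decisions require an estimate of how sales respond to price. Products that are popular for unobserved reasons tend to be expensive, so this response cannot be read directly from prices and sales. The usual remedy, following Berry, Levinsohn, and Pakes (1995), is to find instruments.

Lu and Shimizu (2025) propose sparsity as a substitute. They split each demand shock into a market component and a product deviation, and assume that most deviations vanish. Call a product *inactive* if its deviation is zero. Under a spark condition that requires a majority of inactive products, they identify simple logit globally and a parametric random-coefficients model locally. A majority of exact zeros is a strong assumption, and we ask how far it can be relaxed.

We answer this question for one large market in which products are independent and the nonzero deviations have bounded densities given characteristics. Section 2 lists the remaining boundedness conditions. Table 1 gives the answer when only the price coefficient is random.

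**Table 1: Inactive products needed for uniformly consistent estimation**

| Consumers $N=J^\nu$ | Threshold | Upper and lower bounds agree in |
|---|---|---|
| $1<\nu<3$ | $J^{(3-\nu)/2+o(1)}$ | the exponent |
| $3<\nu<5$ | $\dfrac{(\nu-1)^2}{2(\nu-3)}\,\dfrac{\log J}{\log\log J}$ | the leading constant |
| $\nu\ge5$, or exact shares | $\dfrac{4\log J}{\log\log J}$ | the leading constant |

*Notes:* One market, $J\to\infty$, no instruments, and an unknown sub-Gaussian distribution of the price coefficient. The researcher does not know which products are inactive.

With accurate shares, the required number falls from $J/2$ to less than $\log J$. Recovery is global, and tastes need no parametric form. The requirement can fall no further: just below the threshold, markets with mean price coefficients near $-1$ and near $-2$ can generate asymptotically indistinguishable data. Market size also matters. The threshold is polylogarithmic when $\nu>3$ and polynomial when $\nu<3$.

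Section 2 sets up the model and the estimator. Section 3 states the thresholds and relates them to price endogeneity. Section 4 offers closing remarks, and the Appendix contains the proofs.

### 1.1 Related Literature

The closest work is Lu and Shimizu (2025), whose spark argument comes from Donoho and Elad (2003). An early version of their paper also stated a nonparametric identification result under sparsity. To our knowledge, no matching upper and lower bounds on the number of inactive products needed for estimation have been given. We use the many-product asymptotics of Berry, Linton, and Pakes (2004). The idea of summarizing a large market by one smooth function of characteristics, and recovering tastes from that function, is due to Lu, Shi, and Tao (2023), who use instruments.

Our problem is also related to the search for a curve hidden among random points (Arias-Castro, Donoho, Huo, and Tovey, 2005; Arias-Castro, Donoho, and Huo, 2006). For Hölder curves of order $\alpha$, the detection threshold is of order $J^{1/(1+\alpha)}$. We borrow their principle of bounding the number of points that a curve can meet by accident. Our curves are Laplace transforms that depend on all the shocks, and we obtain the leading constant.

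In linear regression, a vanishing fraction of clean observations can suffice when the corruptions are independent of the regressors (Gao and Lafferty, 2020; d'Orsi, Novikov, and Steurer, 2021). That independence excludes price endogeneity. Diakonikolas et al. (2026) allow the corruptions to depend on the regressors in a linear model, and Kotekal and Gao (2024) study sparse mean shifts in a location model. Our lower bounds use two standard devices, moment matching (Lepski, Nemirovski, and Spokoiny, 1999) and the truncated second moment (Ingster and Suslina, 2003).

## 2 Model and Estimation

### 2.1 Demand Model

Product $j=1,\dots,J$ has characteristics $X_j\in[0,1]^{d_X}$, the first of which is its price $p_j$. Consumer $i$ obtains utility
$$u_{ij}=X_j^\top\beta_i+\bar\xi+\eta_j+\varepsilon_{ij},\qquad u_{i0}=\varepsilon_{i0},$$
where $\beta_i\sim F$ and the $\varepsilon_{ij}$ are independent standard Gumbel variables. Market shares are
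$$s_j=\int P_j(\beta)\,dF(\beta),\qquad P_j(\beta)=\frac{e^{X_j^\top\beta+\bar\xi+\eta_j}}{1+\sum_{l=1}^Je^{X_l^\top\beta+\bar\xi+\eta_l}}.$$
Write $\bar\beta_1$ for the mean price coefficient and $E_j=\partial\log s_j/\partial\log p_j$ for the own-price elasticity.

The first $d$ coefficients may be random, where $1\le d\le d_X$. The others are unknown constants. Fix $B\ge4$ and $\kappa\in[0,1)$, and let $\mathcal F$ be the set of all such distributions with
$$\Big(\int\|\beta\|^k\,dF\Big)^{1/k}\le Bk^\kappa,\qquad k=1,2,\dots,\tag{1}$$
where $\|\beta\|$ is the $\ell_1$ norm. The case $\kappa=0$ describes bounded tastes. The case $\kappa=1/2$ describes sub-Gaussian tastes, and covers any given normal specification when $B$ is large enough.

The researcher observes the characteristics and the sample shares $\hat s_j$ of $N=\lceil J^\nu\rceil$ independent consumers, where $\nu>1$. We write $\nu=\infty$ when $\hat s_j=s_j$.

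### 2.2 Sparse Demand Shocks

Call $(F,\bar\xi,\eta)$ *admissible* if
$$F\in\mathcal F,\qquad z\equiv Je^{\bar\xi}\ge1/B,\qquad\max_j|\eta_j|\le B.$$
The bound on $z$ keeps the total inside share from vanishing.

Let $\mathcal P_J(m)$ be the set of data-generating processes with nonrandom $F\in\mathcal F$, nonrandom $z\ge1/B$, and a nonrandom set $S$ of at least $m$ products, such that:

1. The pairs $(X_j,\eta_j)$ are independent across $j$, and each $X_j$ has a density bounded by $B$.
2. For $j\in S$, $\eta_j=0$.
3. For $j\notin S$, $|\eta_j|\le B$, and $\eta_j$ has a conditional density given $X_j$ bounded by $B$.

The set $S$ and all the densities are unknown. The conditional mean of an active deviation may depend on price, so prices are endogenous.

### 2.3 Estimation by the Sparsest Fit

Define
$$a=\frac{\nu-1}{2},\qquad b=\min\Big\{a,\,1+\frac1d\Big\},\qquad\tau=J^{-b}\log J.$$
Shares are of order $1/J$, so their relative sampling error is of order $J^{-a}$.

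Consider all admissible triples whose predicted shares $\sigma_j$ satisfy
$$\max_{1\le j\le J}J\,|\sigma_j-\hat s_j|<\tau.\tag{2}$$
The *sparsest fit* $(\hat F,\hat{\bar\xi},\hat\eta)$ is any such triple with the largest number of zero deviations. It is chosen arbitrarily if no triple satisfies (2).

**Remark 1.** The estimator does not use $m$. Because (2) is strict, it suffices to search a countable set that is dense within each pattern of zeros, so a measurable choice exists. The search is combinatorial, and we use it only to establish what the data can reveal.

## 3 Sparsity Thresholds and Price Endogeneity

### 3.1 Recovery under weak sparsity

Put
$$A(\beta)=\frac1J\sum_{j=1}^Je^{\eta_j+X_j^\top\beta},\qquad\psi(x)=\int\frac{e^{x^\top\beta}}{1/z+A(\beta)}\,dF(\beta).$$
The demand system becomes
$$Js_j=e^{\eta_j}\psi(X_j),\qquad s_0=\psi(0)/z.\tag{3}$$
Thus the points $(X_j,Js_j)$ of the inactive products lie on the graph of $\psi$, and the active products are scattered around it.

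An informal count suggests the threshold. Let
$$L=\frac{\log J}{(1-\kappa)\log\log J}.$$
At resolution $J^{-u}$ there are about $J^{u^{d+1}L^d/(d+1)!}$ distinguishable candidates for $\psi$. For $u>1$, a given candidate meets $k$ active products with probability about $J^{-(u-1)k}$. Accidental fits therefore stop at $k\approx u^{d+1}L^d/((d+1)!\,(u-1))$. Sampling error restricts us to $u\le a$, and the best such choice is $u=b$. For $\nu>3$ this leads to
$$m^*=\frac{b^{d+1}}{(d+1)!\,(b-1)}\,L^d.\tag{4}$$

**Theorem 1 (Recovery above the threshold).** *Fix $\epsilon>0$. Suppose that either*

*(i) $3<\nu\le\infty$ and $m\ge(1+\epsilon)m^*$, or*

*(ii) $1<\nu\le3$ and $m\ge J^{(3-\nu)/2}(\log J)^{d+2}$.*

*Then there is $c>0$ such that, with probability tending to one uniformly over $\mathcal P_J(m)$, every sparsest fit satisfies*
$$\sup_{y\in\mathbb C^{d_X},\,|y|_\infty\le1}\Big|\int e^{y^\top\beta}\,d(\hat F-F)\Big|+\max_j|\hat\eta_j-\eta_j|+\max_j|\hat E_j-E_j|\le e^{-c(\log J)^{d/d_X}}.$$

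**Remark 2.** By Cauchy's estimate, every fixed moment of $F$, including $\bar\beta_1$, is recovered at the same rate. The rate is $J^{-c}$ when $d=d_X$. Characteristics with nonrandom coefficients do not affect $m^*$.

### 3.2 Lower bounds

Say that *price sensitivity is not estimable* on a sequence of classes $\mathcal P_J$ if every sequence of estimators $\tilde\beta_1$ satisfies
$$\liminf_{J\to\infty}\ \sup_{\mathcal P_J}\ \Pr\big(|\tilde\beta_1-\bar\beta_1|>0.4\big)\ge\tfrac12.$$

**Few consumers.** When $\nu<3$, about $J^{1-a}$ active products can lie within sampling error of the graph of $\psi$. A smaller group of inactive products can be concealed by slightly reducing the density of active deviations near zero. This works even when the shape of the taste distribution is known.

**Theorem 2 (Lower bound from sampling error).** *Let $1<\nu<3$, $\epsilon>0$, and $m\le J^{(3-\nu)/2-\epsilon}$. Let $F_0,F_1\in\mathcal F$, where $F_1$ is obtained from $F_0$ by lowering every consumer's price coefficient by one. Then price sensitivity is not estimable on $\mathcal P_J(m)$, even if it is known that $z=1$ and $F\in\{F_0,F_1\}$.*

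In particular, Theorem 2 applies to simple logit and, when $\kappa\ge1/2$, to normal random coefficients satisfying (1).

**Many consumers.** When $\nu>3$, the obstacle is the unknown shape of $F$. A small group of consumers with unusual tastes can bend $\psi$ enough that the inactive products look like part of the scatter. The next theorem shows that no estimator improves on the constant in (4).

**Theorem 3 (Lower bound from taste heterogeneity).** *Let $3<\nu\le\infty$, $\epsilon\in(0,1)$, and $m\le(1-\epsilon)m^*$. Then price sensitivity is not estimable on $\mathcal P_J(m)$.*

**Remark 3.** Theorems 1 and 3 show that $m^*$ is a sharp threshold. For every $\nu\ge3+2/d$ it takes its exact-share value,
$$\frac1{d!}\left(\frac{(d+1)\log J}{d(1-\kappa)\log\log J}\right)^d.$$
Theorem 3 concerns the nonparametric class and is not a lower bound for the normal family. Its construction is nevertheless close to simple logit: for some $c>0$, all but a fraction $J^{-c}$ of consumers have identical coefficients.

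### 3.3 Comparison with the spark condition and price endogeneity

**Spark versus bounded densities.** The spark condition holds at a fixed $J$ and protects against every sparse shock vector. This includes vectors whose nonzero entries are exactly proportional to price, which is why a majority of zeros is needed. Condition 3 excludes such exact alignment but permits strong correlation between prices and shocks. Theorem 1 thus gives up the worst-case guarantee in exchange for a much weaker sparsity requirement.

**Endogeneity and testing.** Each lower bound compares two explanations of the data. In one, the deviations are essentially unrelated to price. In the other, consumers are more price sensitive and expensive products have better shocks. The proofs show that both are also asymptotically indistinguishable from markets in which every product is active. Below the thresholds, therefore, no test of $S=\emptyset$ against $|S|\ge m\ge1$ has asymptotic worst-case power above its size.

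## 4 Conclusion

In one large market with independent products and bounded, continuously distributed active deviations, a vanishing fraction of inactive products can replace instruments. We determined the required number up to a factor $1+o(1)$ when $\nu>3$, and up to a factor $J^{o(1)}$ when $1<\nu<3$. The lower bounds apply to all estimators, including those based on shrinkage priors. The formulas are asymptotic and should not be read as calibrations for moderate $J$. We do not know whether a polynomial-time estimator attains them, or how they change when many markets are pooled.

# Appendix

## A Proofs

Throughout, $J$ is large. The positive constants $c$ and $C$ depend only on $(d,d_X,B,\kappa,\nu,\epsilon)$ and may change from line to line. Two sequences of laws are *close* if their total variation distance tends to zero.

### A.1 Preliminary results

For a real polynomial $G$ of degree at most $n$ in $r\le d_X$ variables, where $n\ge1$, write $\|G\|=\sup_{[0,1]^r}|G|$. We use two classical facts.

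**(P1)** If $E\subset[0,1]^r$ has Lebesgue measure $|E|>0$, then $\|G\|\le(4r/|E|)^n\sup_E|G|$ (Brudnyi and Ganzburg, 1973). Hence, for $G\ne0$, the set $\{x\in[0,1]^r:|G(x)|\le t^n\|G\|\}$ has measure at most $4rt$.

**(P2)** The absolute values of the coefficients of $G$ sum to at most $C^n\|G\|$. This follows from Bernstein's growth inequality in each variable and Cauchy's estimate.

Both lower bounds use the density $g(u)=\frac12\cos^2(\pi u/4)$ on $[-2,2]$. It is bounded away from zero on $[-3/2,3/2]$. Since $\sqrt g$ is Lipschitz with compact support, the squared Hellinger distance between $g$ and its translate by $u$ is at most $Cu^2$.

Let $\Psi$ be the set of all functions $\psi$ generated by an admissible triple and characteristics in the unit cube.

**Lemma 1.** *For every admissible triple,*
$$ce^{-2\|\beta\|}\le JP_j(\beta)\le Ce^{2\|\beta\|},\qquad c\le Js_j\le C,$$
*and $c\le\psi\le C$ on the unit cube. The function $\psi$ is entire. Its Taylor coefficients of degree $k$ are at most $C^{k+1}k^{-(1-\kappa)k}$ in absolute value. For $n\ge1$, its Taylor remainder after degree $n$ is at most $C^nn^{-(1-\kappa)n}$ on the complex polydisc $|x|_\infty\le2$.*

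*Proof.* We have $e^{-B-\|\beta\|}\le1/z+A(\beta)\le B+e^{B+\|\beta\|}$, which gives the bounds on $P_j$. For fixed $t>0$, condition (1) and $\kappa<1$ bound $\int e^{t\|\beta\|}dF$ uniformly over $\mathcal F$. Jensen's inequality gives $\int e^{-t\|\beta\|}dF\ge e^{-tB}$. The bounds on $s_j$ and $\psi$ follow.

For $|\alpha|=k$, the coefficient of $x^\alpha$ is at most
$$\frac{e^B}{\alpha!}\int\|\beta\|^ke^{\|\beta\|}dF\le C\,\frac{d_X^k}{k!}\,\big(B(2k)^\kappa\big)^k$$
in absolute value, by Cauchy–Schwarz. The inequality $k!\ge(k/e)^k$ gives the coefficient bound. Summing over degrees above $n$ gives the remainder bound. $\square$

The next lemma is the classical entropy calculation for entire functions (Kolmogorov and Tikhomirov, 1959), in the form we need.

**Lemma 2.** *In the supremum norm on the unit cube, $\Psi$ is covered by $\mathcal N$ balls of radius $J^{-b}$, where*
$$\log\mathcal N\le\Big(\frac{b^{d+1}}{(d+1)!}+o(1)\Big)L^d\log J.$$

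*Proof.* Split $x=(x',x'')$ with $x'\in[0,1]^d$. Then $\psi(x)=e^{x''^\top\beta''}\psi(x',0)$, where the vector of nonrandom coefficients satisfies $\|\beta''\|\le B$. A set of $J^{O(1)}$ points approximates $\beta''$ to within $o(J^{-b})$.

Since $(1-\kappa)L\log L\sim\log J$ and $L=o(\log J)$, the coefficient bound in Lemma 1 equals $J^{-k/L+o(1)}$, uniformly for $k\le2bL$. Drop the terms of $\psi(x',0)$ of degree above $2bL$. Round the remaining $O(L^d)$ coefficients to multiples of $J^{-b}(\log J)^{-d-1}$. The total error is $o(J^{-b})$.

The rounded coefficient with index $\alpha$ takes at most $J^{(b-|\alpha|/L)_++o(1)}$ values. Finally,
$$\sum_{\alpha\in\mathbb N^d}\Big(b-\frac{|\alpha|}{L}\Big)_+\sim L^d\int_{\mathbb R_+^d}\Big(b-\sum_ly_l\Big)_+dy=\frac{b^{d+1}L^d}{(d+1)!}.\qquad\square$$

The shares are dependent, because each shock affects every product. We control this through the diagonal dominance that underlies demand inversion (Berry, 1994).

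**Lemma 3.** *Let $T$ be a set of $k\le J/2$ active products. Given $X$ and $(\eta_j)_{j\notin T}$, the vector $(Js_j)_{j\in T}$ has a density bounded by $C^k$.*

*Proof.* The Jacobian $H$ of the map $\eta_T\mapsto(Js_j)_{j\in T}$ is symmetric. At least $J/2$ products lie outside $T$, so Lemma 1 gives
$$H_{jj}-\sum_{l\in T\setminus\{j\}}|H_{jl}|=J\int P_j\Big(1-\sum_{l\in T}P_l\Big)dF\ge c\int e^{-4\|\beta\|}dF\ge c.$$
All eigenvalues of $H$ are therefore at least $c$ on the convex set $[-B,B]^T$. The map is injective there, and $\det H\ge c^k$. The conditional density of $\eta_T$ is at most $B^k$, and the claim follows by a change of variables. $\square$

### A.2 Proof of Theorem 1 (recovery)

Each event below has probability tending to one uniformly over $\mathcal P_J(m)$.

**Step 1: the truth satisfies (2).** This is immediate for $\nu=\infty$. Otherwise, Bernstein's inequality and $s_j\le C/J$ give
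$$\Pr\big(J|\hat s_j-s_j|\ge J^{-a}\log J\big)\le2e^{-c(\log J)^2},$$
and we take a union bound over $j$. Consequently $\hat S=\{j:\hat\eta_j=0\}$ has at least $|S|$ elements. Let $\hat\psi\in\Psi$ be the fitted function. By (2) and (3),
$$|\hat\psi(X_j)-Js_j|\le2\tau\qquad\text{for }j\in\hat S.\tag{5}$$

**Step 2: a fixed fraction of the zeros are correct.** Let $k\le J/2$. If (5) holds at $k$ active products, then some center of the cover in Lemma 2 is within $3\tau$ of $Js_j$ at all of them. By Lemma 3, this has probability at most
$$\mathcal N\binom Jk(C\tau)^k\le\mathcal N\,(CJ\tau/k)^k.\tag{6}$$

In case (i), take $k=\lceil(1+\epsilon/2)m^*\rceil$. Here $\log\mathcal N\le(b-1+o(1))\,m^*\log J$ and $CJ\tau/k\le J^{1-b+o(1)}$, so (6) tends to zero.

In case (ii), $b=a$, and we take $k=\lceil J^{1-a}(\log J)^{d+1}\rceil$. Here $\log\mathcal N=o(k)$ and $CJ\tau/k\le e^{-1}$, so (6) again tends to zero.

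In both cases, $|\hat S\cap S|\ge|S|-k\ge\gamma|S|$ for a constant $\gamma\in(0,1)$. On $\hat S\cap S$, equations (3) and (5) give $|\hat\psi(X_j)-\psi(X_j)|\le2\tau$.

**Step 3: the two functions agree everywhere.** Let $n=\lfloor\lambda L^{d/d_X}\rfloor$ for a small constant $\lambda>0$. The polynomials of degree at most $n$ in $d_X$ variables form a space of dimension $V\le(2\lambda)^{d_X}L^d\le C\lambda^{d_X}|S|$.

Put $t=\gamma/(8d_XB)$ and consider the sets $\{|G|<t^n\|G\|\}$ for $G$ in this space. By (P1), each contains any given $X_j$ with probability at most $\gamma/2$. Each is the intersection of two positivity sets of polynomials in the space, and those positivity sets form a class of VC dimension at most $V$. By Sauer's lemma, our sets cut out at most $(e|S|/V)^{2V}$ subsets of $|S|$ points.

Now apply the Vapnik–Chervonenkis inequality (Devroye, Györfi, and Lugosi, 1996, Theorem 12.5), whose symmetrization proof needs only independence. The probability that one of these sets contains more than $3\gamma|S|/4$ of the points $(X_j)_{j\in S}$ is at most
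$$8\,(e|S|/V)^{2V}e^{-\gamma^2|S|/512}.$$
This tends to zero if $\lambda$ is small enough.

Let $G$ be the degree-$n$ Taylor polynomial of $\hat\psi-\psi$. It follows that some $j\in\hat S\cap S$ has $|G(X_j)|\ge t^n\|G\|$. Step 2 and Lemma 1 give $\|G\|\le C^n(\tau+n^{-(1-\kappa)n})$. By (P2) and Lemma 1 again,
$$\rho\equiv\tau+\sup_{|x|_\infty\le2}|\hat\psi(x)-\psi(x)|\le C^n\big(\tau+n^{-(1-\kappa)n}\big)\le e^{-c(\log J)^{d/d_X}},$$
where $x$ ranges over complex vectors. The last inequality uses $n=o(\log J)$ and $n\log n\ge c(\log J)^{d/d_X}$.

**Step 4: the demand parameters.** Fitted and true inside shares differ by at most $2\tau/J$, so the outside shares differ by at most $2\tau$. By (3) and Lemma 1,
$$\max_j|\hat\eta_j-\eta_j|\le C\rho,\qquad|1/\hat z-1/z|\le C\rho.$$
The definition of $\psi$ gives
$$\int e^{y^\top\beta}dF=\frac{\psi(y)}z+\frac1J\sum_je^{\eta_j}\psi(y+X_j).$$
The same identity holds for the fitted triple, so the two moment generating functions differ by at most $C\rho$ when $|y|_\infty\le1$. Finally, for both triples,
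$$E_j=\frac{p_j}{s_j}\int\beta_1P_j(1-P_j)\,dF=p_j\frac{\partial_1\psi(X_j)}{\psi(X_j)}+O(1/J).$$
Cauchy's estimate gives $|\hat E_j-E_j|\le C(\rho+1/J)$. Reducing $c$ completes the proof. $\square$

### A.3 Proof of Theorem 2 (sampling error)

Reducing $\epsilon$ if necessary, assume $\epsilon<1-a$. Let the $X_j$ be uniform on the cube and let $z=1$. Under hypothesis $\iota\in\{0,1\}$, tastes have distribution $F_\iota$.

First let $\eta_j=U_j+\iota p_j$, where the $U_j$ are independent draws from $g$. The shift in shocks cancels the shift in tastes, so the data have the same law under both hypotheses. Call it the *dense law*.

Next put $w=J^{-a-\epsilon/2}$ and $t=J^{-a-\epsilon/4}$, and fix an integer $R>4/\epsilon$. Choose a bounded function $\omega$ supported on $[-1,1]$ with $\int\omega=1$ and $\int u^r\omega(u)\,du=0$ for $1\le r<R$. Replace the conditional law of each $\eta_j$ by
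$$\Big[g(u-\iota p_j)-\frac wt\,\omega(u/t)\Big]du\ +\ w\cdot(\text{unit mass at }0).\tag{7}$$
Since $w/t\to0$, this is a probability law on $[-3,3]$. The mass of the atom does not depend on $X_j$, so conditions 1–3 hold given the set of zeros. The number of zeros is binomial with mean $J^{1-a-\epsilon/2}$, and it exceeds $m$ with probability tending to one. The resulting law of the data is therefore close to a mixture of members of $\mathcal P_J(m)$ with $F=F_\iota$.

We show that it is also close to the dense law, by changing one product at a time. Fix $X$ and all deviations other than $\eta_j$. Let $f_q(u)$ be the probability of the count vector $q$ when $\eta_j=u$. The choice probabilities extend analytically to complex $u$ with $|u|\le J^{-a}$. If $P$ denotes $P_j(\beta)$ evaluated at $\operatorname{Re}u$, then
$$\sum_{l=0}^J|P_l(\beta;u)|=\big|1-P+Pe^{\mathrm i\operatorname{Im}u}\big|^{-1}\le(1-P|u|^2)^{-1/2}\le1+P|u|^2.$$
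Integrating over $\beta$ and using Lemma 1 and the multinomial theorem, we obtain
$$\sum_q|f_q(u)|=\Big(\sum_{l=0}^J|s_l(u)|\Big)^N\le(1+CJ^{-1-2a})^N\le C.$$
By Cauchy's formula, the $r$th Taylor coefficients of the $f_q$ have absolute values summing to at most $CJ^{ar}$. The vanishing moments of $\omega$ then give
$$\sum_q\Big|f_q(0)-\int f_q(tu)\,\omega(u)\,du\Big|\le C\sum_{r\ge R}(tJ^a)^r=O(J^{-\epsilon R/4})=o(1/J).$$
Switching one product to (7) thus moves the law of the data by $o(1/J)$, and switching all of them moves it by $o(1)$.

The two mixtures are close to each other, while their mean price coefficients differ by one. An estimate cannot be within $0.4$ of both values. The two error probabilities therefore sum to at least $1-o(1)$. $\square$

### A.4 Proof of Theorem 3 (taste heterogeneity)

It suffices to take $m=\lfloor(1-\epsilon)m^*\rfloor$. We may also take $d_X=d$, by making any further characteristics independent and uniform with coefficient zero. Steps 1–4 hide $m$ points of a random curve in a random scatter. Steps 5 and 6 generate that scatter from the demand model.

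**Step 1: a random curve.** List the multi-indices in $\mathbb N^d$ as $\alpha_1=0,\alpha_2,\dots$ in order of nondecreasing degree. Put
$$n=\lfloor bL\rfloor,\qquad M=\binom{n+d}{d}\ge\frac{(bL)^d}{d!},\qquad h=n^{\kappa-1}.$$
Counting the indices of lower degree shows that $|\alpha_i|\le(d!\,(i-1))^{1/d}$.

Consider the strictly increasing function
$$\Lambda(u)=\frac1u\int_0^u\min\{(d!\,v)^{1/d},b\}\,dv.$$
For $u\ge b^d/d!$ it equals $b-b^{d+1}/((d+1)!\,u)$. Since $b\le1+1/d$, we have $m^*/L^d\ge b^d/d!$, and hence $\Lambda(m^*/L^d)=1$. Define the constant $\delta\in(0,1/3)$ by $1-3\delta=\Lambda((1-\epsilon)m^*/L^d)$. Comparing the sum with the integral gives
$$\sum_{i=1}^k\min\Big\{\frac{|\alpha_i|}L,\,b\Big\}\le k\,\Lambda(k/L^d)\le(1-3\delta)k\qquad\text{for }1\le k\le m.\tag{8}$$
If $b=1+1/d$, then $m\le m^*=(bL)^d/d!\le M$. Thus $m>M$ is possible only when $b=a$.

Let $\log\theta_1,\dots,\log\theta_M$ be independent and uniform on $I=[-\delta\log J-1,\,-\delta\log J]$, and set
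$$\varphi_\theta(x)=1+\sum_{i=1}^M\theta_ie^{-h\alpha_i^\top x}.$$
On the cube, $1\le\varphi_\theta\le1+MJ^{-\delta}=1+o(1)$.

Draw the following independently of each other and of $\theta$:

- a uniformly random set $S$ of $m$ products;
- characteristics $X_j$ uniform on the cube, and variables $U_j$ with density $g$;
- variables $\zeta_j$ uniform on $[-t,t]$, where $t=J^{-a}/(m\log J)$, with $\zeta_j=0$ when $\nu=\infty$.

For $\iota\in\{0,1\}$, let $\mathbb P_\iota$ be the law of $(X_j,Y_j)_{j\le J}$, where
$$Y_j=\begin{cases}-\iota p_j+\log\varphi_\theta(X_j)+\zeta_j,&j\in S,\\ U_j,&j\notin S.\end{cases}\tag{9}$$
Let $\mathbb Q$ be the law with $Y_j=U_j$ for every $j$. Steps 2–4 show that $\mathbb P_\iota$ is close to $\mathbb Q$.

**Step 2: interpolation determinants.** Let $v_j\in[0,1]^d$ have coordinates $(1-e^{-hX_{jl}})/h$. Its density is at most $e^d$. For a set $T$ of $k$ products, put $D_T=\det(v_j^{\alpha_i})_{j\in T,\,i\le k}$. Call $S$ *good* if
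$$|D_T|\ge\exp\big(-|T|\,m^{1/d}\sqrt{\log\log J}\,\big)\quad\text{for all nonempty }T\subset S.\tag{10}$$
Since $m^{1/d}=O(L)$, the right side is $J^{-o(1)|T|}$. We claim that $S$ is good with probability tending to one.

Fix $T$, label its elements $1,\dots,k$, and put $r=(d!\,k)^{1/d}$. The leading principal minors of the matrix are almost surely nonzero. The ratio of the $i$th minor to the preceding one has the form $G_i(v_i)$. Here $G_i$ is a polynomial of degree at most $r$, determined by $v_1,\dots,v_{i-1}$, whose coefficient on $v^{\alpha_i}$ is one.

By (P2), $\|G_i\|\ge C^{-r}$. By (P1),
$$\Pr\big(|G_i(v_i)|^{1/r}\le u\mid v_1,\dots,v_{i-1}\big)\le Cu\qquad\text{for all }u>0.$$
So $|G_i(v_i)|^{-1/(2r)}$ has conditional mean at most $C$, and $\mathbb E|D_T|^{-1/(2r)}\le C^k$. By Markov's inequality and a union bound, (10) fails with probability at most
$$\sum_{k=1}^m\Big[C\,\frac mk\,\exp\Big(-c\,(m/k)^{1/d}\sqrt{\log\log J}\Big)\Big]^k.$$
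The bracket tends to zero uniformly over $m/k\ge1$, which proves the claim.

**Step 3: a density bound.** Condition on $X$ and a good $S$. Take $T\subset S$ with $|T|=k$, and choose $T'\subset T$ of size $k'=\min\{k,M\}$.

Fix $\zeta_{T'}$ and the $\theta_i$ with $i>k'$. The vector $(\theta_1,\dots,\theta_{k'})$ has density at most $(eJ^\delta)^{k'}$, and $(\varphi_\theta(X_j))_{j\in T'}$ is an affine function of it. Moreover,
$$e^{-h\alpha^\top X_j}=\prod_l(1-hv_{jl})^{\alpha_l}=(-h)^{|\alpha|}v_j^\alpha+\text{terms of lower degree}.$$
The determinant of the affine map therefore has absolute value $|D_{T'}|\prod_{i\le k'}h^{|\alpha_i|}$. For $i\le M$ we have $|\alpha_i|/L\le b$ and $h^{-|\alpha_i|}=J^{|\alpha_i|/L+o(1)}$. Taking logarithms multiplies the density by at most $2^{k'}$. Hence $Y_{T'}$ has density at most
$$\prod_{i\le k'}J^{|\alpha_i|/L+\delta+o(1)}.$$

If $k>M$, then $a=b$. Given $\theta$ and $\zeta_{T'}$, the remaining coordinates of $Y_T$ are independent, with densities at most $1/(2t)=J^{b+o(1)}$. Also $|\alpha_i|/L>b$ for $i>M$.

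In either case, (8) bounds the density of $Y_T$ by $J^{(1-2\delta+o(1))k}$. Let $\ell_T$ be this density divided by $\prod_{j\in T}g(Y_j)$, with $\ell_\emptyset=1$. The coordinates of $Y_T$ lie in $[-3/2,3/2]$, so
$$\ell_T\le J^{(1-\delta)|T|}.\tag{11}$$

**Step 4: the second moment.** Let $W$ be the average of $\mathbf 1\{S\text{ good}\}\,\ell_S$ over all sets $S$ of size $m$. It is the density, relative to $\mathbb Q$, of the part of $\mathbb P_\iota$ on which $S$ is good. By Step 2, $\mathbb E_{\mathbb Q}W\to1$.

Let $S$ and $S'$ be good, with intersection $T$. The law of $Y_T$ given $X$ in (9) is the same whichever of the two sets is used. Integrating out the other coordinates and applying (11) gives
$$\mathbb E_{\mathbb Q}[\ell_S\ell_{S'}\mid X]=\mathbb E_{\mathbb Q}[\ell_T^2\mid X]\le J^{(1-\delta)|T|}.$$
A uniformly random $S'$ contains a given set of size $k$ with probability at most $(m/J)^k$. Therefore
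$$\mathbb E_{\mathbb Q}W^2\le\sum_{k=0}^m\binom mk\Big(\frac mJ\Big)^kJ^{(1-\delta)k}=(1+mJ^{-\delta})^m\to1.$$
It follows that $\mathbb E_{\mathbb Q}|W-1|\to0$, so $\mathbb P_\iota$ is close to $\mathbb Q$.

**Step 5: demand primitives.** The function $\psi$ depends on the realized shocks, whereas $\mathcal P_J(m)$ requires $F$ to be fixed before the shocks are drawn. We handle this by letting the shocks depend on $\theta$ only through a rounded value. Divide $I$ into $\lceil J^{(1-\delta)/2}\rceil$ equal intervals. Obtain $\theta^\circ$ by rounding each $\log\theta_i$ down to the left endpoint of its interval.

Draw $\log z$ uniformly from $[0,1]$, independently of everything else. Under hypothesis $\iota$, set
$$\eta_j=0\quad(j\in S),\qquad\eta_j=U_j+\iota p_j-\log\varphi_{\theta^\circ}(X_j)\quad(j\notin S).$$
With $e_1$ the first unit vector, define the consumer types
$$\beta^0=-(1+\iota)e_1,\qquad\beta^i=\beta^0-h\alpha_i\quad(1\le i\le M).$$
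The coincidence $\beta^1=\beta^0$ is harmless. Put $\theta_0=1$ and $\bar A_i=\mathbb E[A(\beta^i)\mid S,\theta^\circ]$. Let $F$ give type $i$ a mass proportional to $\theta_i(1/z+\bar A_i)$, for $0\le i\le M$.

Given $(S,\theta,z)$, the distribution $F$ is nonrandom, and conditions 1–3 hold because $|\eta_j|\le4$ and $g\le1/2$. Since $\bar A_i\le\bar A_0$, the types $i\ge1$ have total mass at most $MJ^{-\delta}\le e^{-n}$. Also $\|h\alpha_i\|\le n^\kappa$. Minkowski's inequality gives
$$\Big(\int\|\beta\|^kdF\Big)^{1/k}\le2+n^\kappa e^{-n/k}\le3k^\kappa,$$
so $F\in\mathcal F$. Under hypothesis $\iota$, the data therefore follow a mixture of members of $\mathcal P_J(m)$, all of which have $\bar\beta_1=-(1+\iota)+o(1)$.

**Step 6: reduction to the scatter.** We make three changes to this mixture. Each moves the law of the data by $o(1)$ in total variation.

*(a) Replace $\eta_j=0$ by $\eta_j=\zeta_j$ for $j\in S$, keeping $F$ and $z$ fixed.* Nothing changes if $\nu=\infty$. Otherwise, since $X_j^\top\beta^i\le0$, each logit denominator changes by a factor $1+O(mt/J)$. Thus $\log s_j$ changes by at most $t\,\mathbf 1\{j\in S\}+Cmt/J$, for $j=0,\dots,J$. The chi-squared divergence between the two share vectors is at most $Cmt^2/J$. The Kullback–Leibler divergence between the two samples is then at most $CNmt^2/J\to0$.

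After this change, (3) gives
$$\log\frac{Js_j}{s_0}=\log z+\eta_j-(1+\iota)p_j+\log\frac{\varphi_{\theta'}(X_j)}{\varphi_{\theta'}(0)},\tag{12}$$
where
$$\log\theta'_i=\log\theta_i+\Delta_i-\Delta_0,\qquad\Delta_i=\log\frac{1/z+\bar A_i}{1/z+A(\beta^i)}.$$

*(b) Replace $\theta'$ by $\theta$ in (12).* Given $(S,\theta^\circ)$, each $A(\beta^i)$ is an average of independent terms in $[0,e^4]$, with mean $\bar A_i+O(m/J)$. Since $1/z\ge1/e$, Hoeffding's inequality gives $\max_i|\Delta_i|\le CJ^{-1/2}\log J$ with probability tending to one.

Now condition on $(S,\theta^\circ,z,X,\eta)$. The $\Delta_i$ are then constants, and $\log\theta$ is uniform on a cube whose side is of order $J^{-(1-\delta)/2}$. The vector $\log\theta'$ is a translate of $\log\theta$. On the event just described, their conditional laws differ in total variation by at most
$$CMJ^{(1-\delta)/2}J^{-1/2}\log J\to0.$$

After this replacement, (12) reads
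$$\log\frac{Js_j}{s_0}=\big[\log z-\log\varphi_\theta(0)\big]-p_j+\tilde Y_j.$$
For $j\in S$, $\tilde Y_j$ equals $Y_j$ in (9). For $j\notin S$, $\tilde Y_j=U_j+\log\varphi_\theta(X_j)-\log\varphi_{\theta^\circ}(X_j)$.

*(c) Remove the remaining shifts.* Condition on $(S,\theta,X,\zeta)$. The bracket is a uniform variable on $[0,1]$ shifted by at most $MJ^{-\delta}\to0$. For $j\notin S$, the variable $\tilde Y_j$ is $U_j$ shifted by at most
$$MJ^{-\delta}J^{-(1-\delta)/2}=o(J^{-1/2}).$$
These variables are conditionally independent, and the squared Hellinger distances for the $\tilde Y_j$ sum to $o(1)$. All the shifts can therefore be removed.

We have arrived at the model
$$\log(Js_j/s_0)=\log z-p_j+Y_j,$$
with $(X,Y)\sim\mathbb P_\iota$ independent of $z$. These ratios determine the shares, and hence the law of the sample shares. By Step 4 we may replace $\mathbb P_\iota$ by $\mathbb Q$. The result is a simple logit market in which every product is active, and its law does not depend on $\iota$.

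The two mixtures of Step 5 are therefore close, while their mean price coefficients tend to $-1$ and $-2$. As in Section A.3, the two error probabilities of any estimator sum to at least $1-o(1)$. $\square$
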